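# Uniform Interpolant Existence in the Guarded Fragment with Binary Hidden Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a sentence of the guarded fragment GF has a uniform interpolant for a signature Σ, that is, whether its GF-consequences over Σ all follow from a single one. We prove that this problem is 3ExpTime-complete if every guard with a predicate outside Σ has at most two variables, and undecidable if three variables are allowed. The decidable case becomes 2ExpTime-complete when arities are bounded by a constant r ≥ 2. In particular, uniform interpolant existence is 2ExpTime-complete for the two-variable guarded fragment GF². The same holds for TBoxes in the description logic ALCI.

## 1 Introduction

Uniform interpolation is the logical counterpart of forgetting. Given a sentence φ and a signature Σ, one asks for a sentence over Σ with the same Σ-consequences as φ. Uniform interpolants always exist in intuitionistic propositional logic and in basic modal logic [22, 23]. For ontologies, where they serve to hide or extract parts of a vocabulary, they can fail to exist for very simple inputs. The first algorithmic question is therefore whether one exists. This problem is ExpTime-complete for TBoxes in the description logic EL [20] and 2ExpTime-complete for ALC [21]; see [17] for a recent survey. It is undecidable in every fragment of first-order logic that contains basic hybrid logic [16].

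Less is known about the guarded fragment GF [1, 13]. Jung, Lutz, Martel, Schneider and Wolter [18] proved that conservative extensions are undecidable in GF and 2ExpTime-complete in its two-variable fragment GF². Their results settle the problem of *recognizing* a uniform interpolant. The existence of Craig interpolants in GF is also known to be decidable [19]. Neither result bounds the search for a uniform interpolant, and to our knowledge the existence problem has been open both for GF² and for ALCI, the extension of ALC with inverse roles. We address two questions:

1. Is the existence of uniform interpolants decidable in GF²?
2. How much of GF can be admitted before decidability is lost?

Our notion of uniform interpolant is that of [17, 21]: it must preserve the consequences over Σ. The definition in [18] also allows helper predicates in these consequences. The two notions coincide in GF², by Craig interpolation [15, 18]. For full GF, our results concern the former notion.

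Call the predicates outside Σ *hidden*. Our main result is that existence is decidable in GF whenever *guards with hidden predicates have at most two variables*. The predicates in Σ and the hidden predicates that are not used as guards may have any arity, and the number of variables is unrestricted. The problem is then 3ExpTime-complete. It is 2ExpTime-complete for bounded arity, for GF², and for ALCI. An interpolant can be computed whenever one exists. The restriction is sharp, since ternary hidden guards cause undecidability even when Σ is binary. The proof also extends the decidability theorem of [18] to GF under the same restriction.

We first axiomatize the Σ-consequences of φ by an infinite sequence of sentences, the kth of which says that a type elimination procedure survives k rounds. This adapts the type automaton of [21]. An interpolant exists exactly when there is a bound on the number of rounds needed by those structures on which elimination fails *after finitely many rounds*.

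This resembles the boundedness problem for guarded fixpoints, which is decidable [4] and, using an unpublished result of Colcombet, 2ExpTime-complete [3]. There is an essential difference, however. Elimination may fail after infinitely many rounds even though an interpolant exists, and such structures must be ignored. We thus need a sequence of structures that each satisfy a finite upper bound of their own, together with lower bounds that tend to infinity.

We express both bounds through sequences of pairs of vertices along single branches of a tree decomposition. For the upper bound we use local orders and regular trees, in the spirit of [5, 11]. For the lower bound we use local cuts. These turn arbitrary two-way paths into objects to which Bojańczyk's limitedness game [6], based on ideas of Colcombet and Löding [10], can be adapted. The resulting procedure is optimal and needs only the classical theory of ω-regular games.

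## 2 Preliminaries

Structures are non-empty. We admit equality, but no constants or function symbols. A *signature* is a finite set of predicates of positive arity, and sig(φ) is the set of predicates in φ. Formulas of GF are built from atoms using Boolean connectives and the quantifier patterns

$$\exists\bar y\,(\alpha\wedge\psi),\qquad \forall\bar y\,(\alpha\to\psi),$$

where the *guard* α is a relational or equality atom that contains $\bar y$ and all free variables of ψ. We write GF(Σ) for the formulas over Σ and GFᵏ for the k-variable fragment. In GF², all predicates are unary or binary. For ALCI we refer to [2]. A TBox is a finite set of concept inclusions, and a role is a role name or its inverse.

**Definition 1.** A *uniform Σ-interpolant* of a GF-sentence φ is a GF(Σ)-sentence χ such that φ ⊨ χ, and χ ⊨ ψ for every GF(Σ)-sentence ψ with φ ⊨ ψ. The pair (φ,Σ) is *narrow* if every guard in φ with a predicate outside Σ contains at most two distinct variables.

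For GF², both χ and ψ range over GF²(Σ). For ALCI, χ is a TBox over Σ and ψ is a concept inclusion over Σ. Every pair in GF² is narrow.

**Example 2.** (1) Let

$$\eta=\forall x\,(Ax\to Bx)\wedge\forall x\,(Bx\to\exists y\,(Sxy\wedge By)).$$

For every j, this sentence entails the sentence $\eta_j$ saying that each element of A starts an S-walk of length j. It is the standard example of a sentence without a uniform {A,S}-interpolant; see also Lemma 3.

(2) Let $\varphi=\forall x\exists y\,Rxy\wedge\exists x\,Bx\wedge\forall x\,(Bx\to\exists y\,(Ryx\wedge By))$. As observed in [18, Section 4], φ is a conservative extension of $\forall x\exists y\,Rxy$, which is therefore a uniform {R}-interpolant. Yet the one-way infinite R-path is not globally bisimilar over {R} to any model of φ. On this structure, type elimination fails only after infinitely many rounds.

We use compactness and the existence of ω-saturated elementary extensions [8]. We also use the following facts about automata and games [14].

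- Games on finite graphs with ω-regular winning conditions are determined, and the winner has a finite-memory strategy.
- A fixed Boolean combination of languages of nondeterministic Büchi automata with q states is recognized by a deterministic parity automaton with $2^{\mathrm{poly}(q)}$ states and poly(q) priorities. It can be constructed in time polynomial in $2^{\mathrm{poly}(q)}$ and the size of the alphabet.
- Parity games of size N with d priorities are positionally determined and can be solved in time $N^{O(d)}$.

## 3 Undecidability

We begin with a reduction that will also give our lower bounds for GF. It adapts the reduction from conservative extensions used for ALC in [21].

**Lemma 3.** *Let φ₁, φ₂ be GF-sentences with sig(φ₁) ⊆ Σ, and let the predicates A, B, S of η be fresh. Put φ = φ₁ ∧ (φ₂ ∨ η) and Σ′ = Σ ∪ {A,S}.*

1. *If every Σ-structure satisfying φ₁ expands to a model of φ₂, then φ₁ is a uniform Σ′-interpolant of φ.*
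2. *If there is a GF(Σ)-sentence ψ such that φ₁ ∧ ψ is satisfiable and φ₁ ∧ φ₂ ∧ ψ is not, then φ has no uniform Σ′-interpolant.*

*Proof.* In the first case, φ ⊨ φ₁ and every Σ′-model of φ₁ expands to a model of φ.

In the second case, $\varphi\models\psi\to\eta_j$ for all j. Suppose that χ is a uniform Σ′-interpolant. Since GF-sentences are preserved under taking disjoint copies of a structure, φ₁ ∧ ψ has an infinite model. Interpret S in it as a simple path of length j, and A as the first element of that path. The result satisfies $\varphi_1\wedge\psi\wedge\eta_j\wedge\neg\eta_{j+1}$, and hence ¬χ.

By compactness, $\{\varphi_1,\neg\chi\}\cup\{\eta_j\mid j\ge0\}$ has an ω-saturated model. Interpret B in it as the set of elements that start S-walks of every finite length. By saturation, η holds. We obtain a model of φ ∧ ¬χ, a contradiction. ∎

**Theorem 4.** *The existence of uniform Σ-interpolants in GF is undecidable, even if φ is in GF³, the predicates in Σ are at most binary, and the hidden predicates are at most ternary.*

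*Proof.* From a two-register machine, [18, Lemma 6] constructs φ₁ in GF² and φ₂ in GF³, with predicates of arity at most three. Let Σ = sig(φ₁). That lemma states that the premise of Lemma 3(2) holds if the machine halts, and that the premise of Lemma 3(1) holds otherwise. ∎

## 4 Characterizations

A *guarded program* Π has finitely many *program predicates*, including a nullary *goal* P₀. Each program predicate has one rule $P(\bar x)\leftarrow\gamma_P$. Here $\bar x$ is a tuple of distinct variables, and $\gamma_P$ is a GF-formula in negation normal form with free variables among $\bar x$. Program predicates may occur in $\gamma_P$, but neither negated nor as guards.

Define $P^0=\top$, and obtain $P^{k+1}$ from $\gamma_P$ by replacing each program predicate Q with $Q^k$. These are GF-formulas without program predicates, and $P^{k+1}\models P^k$. Write $\Pi^k$ for the sentence $P_0^k$. The *rank* of a structure is the least k for which it falsifies $\Pi^k$, or ∞ if there is none. We say that Π *converges* if the set of finite ranks of structures is bounded.

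**Lemma 5.** *In an ω-saturated structure, interpret each P as the intersection of the relations defined by the $P^k$. Then all implications $P(\bar x)\to\gamma_P$ hold.*

*Proof.* We show by induction on subformulas ξ of rule bodies that ξ holds at a tuple whenever it holds there with Q replaced by $Q^k$, for every k. For a disjunction, one disjunct holds for infinitely many k and hence for all k. For an existential quantifier, use saturation. The other cases are immediate. ∎

Fix a narrow pair (φ,Σ). Let n be its size, with arities written in unary, and let r ≥ 2 bound all arities. We assume that φ uses only ¬, ∧ and existential quantifiers binding at least one variable. By inserting guards x = x, we ensure that every quantifier with a hidden guard has the form $\exists y\,(\alpha(x,y)\wedge\psi)$, with exactly one free variable.

Let X be a set of at most r objects. A *statement over X* results from a subformula of φ, or from an atom over Σ ∪ sig(φ), by substituting members of X for the free variables. These members are its *parameters*. A *witness* for the statement $\exists\bar y\,(\alpha\wedge\psi)(\bar a,\bar y)$ is a statement $(\alpha\wedge\psi)(\bar a,\bar b)$. A *type over X* is a set t of statements over X such that:

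- φ ∈ t, and an equality is in t iff its two sides are the same object;
- ¬σ ∈ t iff σ ∉ t, and σ ∧ σ′ ∈ t iff both conjuncts are in t;
- t contains every existential statement for which it contains a witness.

We write t|X′ for the restriction of t to X′ ⊆ X. A *demand* of t is an existential statement in t that has exactly X as its set of parameters and has no witness in t. A *link* is a type over two objects that contains no Σ-atom and no existential statement having both objects as parameters.

Fix a pool of r variables. An *extension* of a subset X of the pool is a pair (Y,β). Here Y ⊋ X is a subset of the pool, and β is a Σ-atom whose variables are exactly Y, or the atom y = y if Y = {y}.

The program $\Pi_\varphi$ has a predicate $P_t$ for each type t over a subset X of the pool. It is always used with the variables X as arguments, and its rule is

$$P_t\leftarrow\delta_t\ \wedge\bigwedge_{X'\subsetneq X}P_{t|X'}\ \wedge\bigwedge_{(Y,\beta)}\forall (Y\setminus X)\Big(\beta\to \mathrm{eq}_Y\vee\bigvee_{t'}P_{t'}\Big)\ \wedge\bigwedge_{\sigma}W_\sigma .$$

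The formula $\delta_t$ says that the variables in X are distinct and satisfy exactly the Σ-atoms in t. The pair (Y,β) ranges over the extensions of X, the formula $\mathrm{eq}_Y$ says that two of the variables in Y are equal, and t′ ranges over the types over Y with t′|X = t. Finally, σ ranges over the demands of t, and $W_\sigma$ is the disjunction of the following formulas:

- $\exists(Y\setminus X)(\beta\wedge P_{t'})$, for each extension (Y,β) of X and each type t′ over Y that restricts to t and contains a witness for σ;
- if X = {x}, also $\exists y\,(y=y\wedge P_{t'|\{y\}})$, for each link t′ over {x,y} that restricts to t and contains a witness for σ.

The goal rule is $P_0\leftarrow\bigvee_t P_t$, where t ranges over the types over ∅. There are $O(nr^r)$ statements over each X, so $\Pi_\varphi$ can be constructed in time $2^{O(nr^r)}$.

**Lemma 6.** *The sentence φ entails every $\Pi_\varphi^k$. Every GF(Σ)-sentence entailed by φ follows from some $\Pi_\varphi^k$.*

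*Proof.* In a model of φ, any at most r distinct elements satisfy $P_t^k$, where t consists of the statements true of them. This follows by induction on k, and only $W_\sigma$ needs comment. If σ has a Σ-guard or an equality guard, that guard supplies the extension. If the guard is hidden, a witness involves the parameter a and one further element b. If a and b occur together in a true Σ-atom, this atom supplies the extension. Otherwise their type is a link, since an existential statement with two parameters has a Σ-guard. This proves the first assertion.

For the second, suppose that the GF(Σ)-sentence ψ follows from no $\Pi_\varphi^k$. By compactness, some ω-saturated Σ-structure 𝔄 satisfies ¬ψ and all $\Pi_\varphi^k$. Interpret the program predicates as in Lemma 5. We construct a model 𝔅 of φ ∧ ¬ψ, together with a map π from 𝔅 to 𝔄.

A *guarded set* of 𝔄 is a singleton or the set of elements of a true atom. A *bag* (Z,t) consists of a set Z of elements of 𝔅 and a type t over Z. It is *stable* if $P_t$ holds of the π-images of Z, under some naming of Z by variables from the pool. In that case π is injective on Z, and the Σ-atoms in t are exactly those true of the images.

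We build a tree of bags, starting from a stable bag over ∅. By Lemma 5, we can give each stable bag (Z,t) the following children:

1. the stable bag (Z′,t|Z′), for each Z′ ⊊ Z;
2. for each guarded set G ⊋ π(Z), a stable bag that extends (Z,t) by fresh elements and is mapped onto G;
3. for each demand of t, a bag that extends (Z,t) by fresh elements and contains a witness. This bag is stable or a link. In the second case its only child is its restriction to the fresh element, and this child is stable.

The bags containing a given element are connected in the tree, and adjacent types agree on their common statements. Hence any two types in the tree agree on their common statements. Let an atom be true in 𝔅 iff it belongs to one of these types.

*Claim 1. For every bag (Z,t), a statement over Z is true in 𝔅 iff it is in t.*

We use induction, in which only existential statements σ need attention. Suppose σ is true. Then the elements of the guard of a true witness lie in a common bag. By induction, the type of that bag contains the witness, and so it contains σ. Thus σ ∈ t.

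Conversely, let σ ∈ t. Some stable bag has exactly the parameters of σ as its elements. For stable (Z,t) this follows from item 1. For a link it follows because σ has at most one parameter. That stable bag or one of its children contains a witness, which is true by induction.

*Claim 2. For every GF(Σ)-formula ξ and every tuple $\bar b$ in a stable bag, $\mathfrak B\models\xi(\bar b)$ iff $\mathfrak A\models\xi(\pi\bar b)$.*

Again we use induction and consider an existential quantifier. The elements of a true Σ-atom or equality in 𝔅 lie in a stable bag, because links contain no Σ-atom on both of their elements. So witnesses in 𝔅 are mapped to witnesses in 𝔄. For a witness in 𝔄, first pass to the stable bag consisting of the parameters of ξ. The witness lifts to this bag or to one of its children from item 2.

Claim 1 gives 𝔅 ⊨ φ, and Claim 2 gives 𝔅 ⊨ ¬ψ. ∎

**Theorem 7.** *A narrow pair (φ,Σ) has a uniform interpolant iff $\Pi_\varphi$ converges. If k bounds the finite ranks, then $\Pi_\varphi^k$ is a uniform interpolant. The same holds within GF².*

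*Proof.* If k bounds the finite ranks, then $\Pi_\varphi^k$ entails every $\Pi_\varphi^j$, and Lemma 6 applies. If χ is a uniform interpolant, Lemma 6 gives a k such that $\Pi_\varphi^k\models\chi\models\Pi_\varphi^j$ for all j. Thus k bounds the finite ranks. For GF² we take r = 2. Then every $\Pi_\varphi^k$ is in GF², and the same argument applies. ∎

For an ALCI-TBox 𝒯, the construction is simpler and is a two-way version of the automaton in [21]. A *type* now records which subconcepts of 𝒯 and which concept names in Σ hold at an element of some model of 𝒯. Write $t\to_R t'$ if some model of 𝒯 has an R-edge from an element of type t to one of type t′. These data can be computed in exponential time [2]. The program $\Pi_{\mathcal T}$ has the rules $P_0\leftarrow\forall x\,(x=x\to\bigvee_tP_t(x))$ and

$$P_t(x)\leftarrow\delta_t(x)\wedge\bigwedge_R\forall y\Big(Rxy\to\bigvee_{t\to_Rt'}P_{t'}(y)\Big)\wedge\bigwedge_{\exists R.C\in t}\exists y\Big(Rxy\wedge\bigvee_{t\to_Rt',\ C\in t'}P_{t'}(y)\Big).$$

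Here universal restrictions are treated as abbreviations, R ranges over the roles over Σ, and $\delta_t$ fixes the concept names in Σ.

**Theorem 8.** *An ALCI-TBox 𝒯 has a uniform Σ-interpolant iff $\Pi_{\mathcal T}$ converges.*

*Proof.* Each $\Pi_{\mathcal T}^k$ is equivalent to a concept inclusion, and true types show that 𝒯 entails it. As in Lemma 6 and Theorem 7, it suffices to show that an ω-saturated model 𝔄 of all $\Pi_{\mathcal T}^k$ satisfies every Σ-inclusion entailed by 𝒯.

Interpret the program predicates as in Lemma 5. The elements of 𝔅 are the pairs (a,t) with $P_t(a)$, together with the types themselves. Concept names are read off from the types. For a role R over Σ and $t\to_Rt'$, put an R-edge from t to t′, and one from (a,t) to (b,t′) whenever Rab holds in 𝔄. For a hidden role R, connect any two elements whose types are related by $\to_R$.

By induction on concepts, every element has its designated type, so 𝔅 ⊨ 𝒯. The map (a,t) ↦ a is onto 𝔄 and is a bisimulation for the concept names and roles over Σ, including inverses. Hence Σ-inclusions transfer from 𝔅 to 𝔄. ∎

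## 5 Decidability and Complexity

We now decide convergence. We first translate it into a question about graphs of bounded treewidth, and then solve that question with a game.

**Tile systems.** Fix a set of w ≥ 2 *names*, including s and f. A *tile system* consists of a finite set of *tiles*, some of them *initial*, and a set of *expansions* $(\lambda;\lambda_1,\dots,\lambda_d)$ with 1 ≤ d ≤ w. Each tile λ carries:

- a set $V_\lambda$ of names containing s and f;
- a set $E_\lambda\subseteq V_\lambda^2$ of directed edges;
- a strict partial order on $V_\lambda$ with greatest element s and least element f.

In an expansion, the orders of λ and $\lambda_i$ must agree on their common names.

A *tiling* is an infinite tree labelled with tiles in which the root is initial and each node forms an expansion with its children. We write $V_v$ and $E_v$ for the data at node v. Occurrences of the same name at adjacent nodes are identified, and the resulting classes are the *vertices*. In particular, s and f each denote a single vertex.

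The *distance* of a tiling is the length of a shortest path from s to f in the union of the $E_v$. Its *height* is the supremum of the lengths of descending chains of vertices, where each comparison may be made at a different node. Both values may be infinite.

**From programs to tile systems.** A program is *simple* if each rule body has one of the following forms:

- a literal or truth constant;
- a conjunction or disjunction of two program atoms;
- a guarded quantifier applied to a program atom, with all head variables occurring in the guard.

Any program Π can be made simple by introducing a predicate for each subformula. One old round then takes at least one and at most O(|Π|) new rounds. Ranks therefore do not decrease and grow by at most this factor. The new predicates respect any bound r ≥ 2 on the arities of all predicates in Π.

For a simple program, a *position* in a structure is an instance $P(\bar a)$. Its *successors* are the two program atoms in its body or, for a quantifier, the instances of the program atom for which the guard is true. Literals and constants have no successors. A position is *universal* if its body is a conjunction, a universal quantification, or a true literal or constant. Otherwise it is *existential*.

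Say that $P(\bar a)$ *holds at level k* if $P^k(\bar a)$ is true. A universal position holds at level k+1 iff all its successors hold at level k. An existential position does so iff some successor does. Let rk(p) be the least level at which p fails, or ∞.

**Lemma 9.** *Let Π be simple, with all arities at most r, and let $w=|\Pi|(2r)^r+1$. In time $2^{\mathrm{poly}(w)}$ one can construct a tile system with w names such that:*

1. *if some structure has finite rank k, then some tiling has finite height and distance at least k;*
2. *if some tiling has finite height and distance at least k, then some structure has finite rank at least k.*

*Proof.* Fix 2r symbols for elements. A tile specifies a possibly empty structure on at most r of these symbols. Its names are f and the positions of that structure, with s = P₀. Besides its edges and its order, it specifies a set U of positions with s ∈ U. The edges will certify that s holds at a high level. The set U and the order will certify that s fails at some finite level.

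Successors computed in the structure of a tile are called *local*. We require of each tile:

- **(T1)** Every universal position has an edge to each local successor.
- **(T2)** If p ∈ U is existential, then each local successor q is in U and q < p.

A tile is initial if its structure is non-empty. In an expansion of λ, each child must agree with λ on the structure over their common symbols, and on U and the order over their common names. Moreover:

- **(T3)** Every existential position of λ occurs in a child where it has an edge to f or to a local successor.
- **(T4)** Every universal position p ∈ U of λ occurs in a child where it has a local successor q ∈ U with q < p.

For Point 2, glue the structures in the tiling along common symbols of adjacent nodes. Each of them is an induced substructure of the resulting structure 𝔄, and the vertices other than f are positions of 𝔄. Every successor of such a position is a local successor at some node, because the elements of a true guard occur together at a node.

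By (T1), (T3) and induction on j, a vertex whose distance to f exceeds j holds at level j. So the rank of 𝔄 is at least the distance of the tiling. Next, let h(p) be the maximum length of a descending chain from p. By (T2), (T4) and induction on h(p), each p ∈ U fails at level h(p). So the rank of 𝔄 is finite.

For Point 1, let 𝔄 have finite rank k. Put ρ(p) = min(rk(p),k) and ρ(f) = 0. Every set of at most r elements of 𝔄, named by distinct symbols, yields a tile as follows.

- There is an edge from p to q iff ρ(q) ≥ ρ(p) − 1.
- U consists of s and the positions p with rk(p) < k.
- The order compares members of U by rk. Apart from this, it only makes s greatest and f least.

Conditions (T1) and (T2) follow from the definition of rk. An existential position p with ρ(p) = 1 has an edge to f, and one with ρ(p) > 1 has a successor q in 𝔄 with ρ(q) ≥ ρ(p) − 1. A universal position p ∈ U has a successor q in 𝔄 with rk(q) < rk(p).

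Start with the tile of any singleton. For each requirement in (T3) or (T4), create a child on the parameters of p and, if a successor is reached through a guard, the elements of that guard. The parameters keep their symbols. The other elements receive symbols not used in the parent. If there is no requirement, use a copy of the parent as the only child.

In the resulting tiling, ρ is well defined on vertices and drops by at most one along each edge. Hence the distance is at least k. The height is at most k+1. ∎

**Threads.** We next estimate height and distance along single branches. A *pair* is an ordered pair of distinct names. A *thread* along a downward path $v_0,v_1,\dots$ is a finite or infinite sequence of pairs $p_0,p_1,\dots$ such that the names of $p_0$ are in $V_{v_0}$ and those of $p_{i+1}$ are in $V_{v_i}\cap V_{v_{i+1}}$. Its *cost* is the number of i with $p_{i+1}\ne p_i$. Unless stated otherwise, threads start at the root with (s,f).

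We use the following decomposition twice. Consider a path or chain between two members of $V_v$, with each step assigned to a node in the subtree of v at which it can be made. Cut it into *pieces* at all vertices in $V_v$. A vertex outside $V_v$ occurs in the subtree of at most one child of v. Therefore each piece either is a single step assigned to v, or has all its steps in the subtree of one child v′. In the second case, both of its ends belong to $V_v\cap V_{v'}$.

An *order thread* is a thread in which every step from $p_i=(x,y)$ to $p_{i+1}=(x',y')$ satisfies x ≥ x′ > y′ ≥ y at $v_i$.

**Lemma 10.** *The cost of an order thread is at most the height of the tiling. If all order threads have cost at most c, then the height is at most $w^{c+1}$.*

*Proof.* For a finite order thread, list the first components in order and then the second components in reverse order. After deleting consecutive repetitions, this is a descending chain with at least one step for each change of pair. The first assertion follows.

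For the second, consider a descending chain of positive length from x to y, where $x,y\in V_v$ and all steps are assigned to the subtree of v. We claim that x > y at v. We also claim that the length is at most $w^{c+1}$ if all order threads starting at v with (x,y) have cost at most c. We use induction on the greatest depth below v of a node to which a step is assigned.

By induction and the agreement of orders, each piece descends in the order at v. Thus x > y, and there are fewer than w pieces. If there is one piece, it is a single step or the induction hypothesis applies at a child with the same pair. If there are several, a thread pays one to enter a child with the ends of a piece. Each piece then has length at most $w^c$, which proves the claim.

Finally, every chain extends to one from s to f, and we apply the claim at the root. ∎

A *cut function* for a tile λ assigns to each pair (x,y) over $V_\lambda$ a set $C(x,y)\subseteq V_\lambda$ that contains x but not y. A pair (x′,y′) over $V_\lambda$ *crosses* this set if x′ is in it and y′ is not.

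Suppose that every node v has a cut function $C_v$. A *cut thread* is a thread in which each $p_{i+1}$ crosses $C_{v_i}(p_i)$. A finite cut thread $p_0,\dots,p_i$ is *closed* if some edge in $E_{v_i}$ crosses $C_{v_i}(p_i)$.

**Lemma 11.**

1. *If a tiling has finite distance ℓ, then for every choice of cut functions there is a closed thread of cost less than ℓ.*
2. *If its distance exceeds $w^{c+1}$, then the cut functions can be chosen so that every closed thread has cost greater than c.*

*Proof.* For Point 1, fix a shortest path from s to f and assign each of its edges to a node containing it. We descend from the root. At node v with current pair (x,y), we maintain a subpath from x to y assigned to the subtree of v.

The ends of some piece of this subpath cross $C_v(x,y)$. If that piece is an edge assigned to v, the thread is closed. Otherwise we continue with that piece in the corresponding child. The process stops, since edges were assigned to only finitely many nodes. Each change of pair shortens the subpath, so the cost is less than ℓ.

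For Point 2, put $K=w^{c+1}+1$, and let ρ(z) be the minimum of K and the distance from z to f. The *span* of (x,y) is ρ(x) − ρ(y). The pair (s,f) has span K, and every edge has span at most one.

Suppose that (x,y) has span δ > 0 at v. Among the values of ρ on $V_v$, there are two consecutive ones a < b in the interval [ρ(y),ρ(x)] with b − a ≥ δ/w. Put

$$C_v(x,y)=\{z\in V_v\mid\rho(z)\ge b\}.$$

Every crossing pair has span at least δ/w. For pairs of non-positive span, choose any cut.

A step that keeps its pair also keeps its span. Thus a cut thread of cost j ends with a pair of span at least $K/w^j$. If it is closed, then $K/w^{j+1}\le1$, and hence j > c. ∎

**Games.** By repeatedly deleting tiles without expansions, and the expansions that use them, we may assume that every tile has an expansion. If no initial tile remains, there is no tiling.

Two players, Builder and Pathfinder, produce a branch of a tiling. Builder chooses an initial tile. In each round, she chooses an expansion and a cut function for the current tile, and Pathfinder chooses a child.

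For c ∈ ℕ, Builder wins the game $\mathcal G_c$ if the branch has no order thread of infinite cost and no closed thread of cost at most c.

The game $\mathcal G_\infty$ removes the parameter c, following the idea of [6]. After choosing the child in round i, Pathfinder also *marks* a set of steps (p,p′) between pairs. A cut thread is *marked* if each of its steps $(p_i,p_{i+1})$ was marked in round i. Pathfinder wins if both of the following hold:

- **(W1)** No marked thread has infinite cost.
- **(W2)** Some marked thread is closed, or some order thread has infinite cost.

All these games are ω-regular.

**Lemma 12.** *For a tile system of size N with w names, one can decide in time $(N2^w)^{\mathrm{poly}(w)}$ whether the distances of its tilings of finite height have a finite upper bound. If they do, they are at most $w^{c_0+1}$ for a computable $c_0\le N\cdot2^{\mathrm{poly}(w)}$.*

*Proof.* We first record a pumping observation. Suppose that a player follows a strategy with M memory states, counting the current tile as part of the memory. If a thread has cost greater than Mw², then two rounds begin with the same memory state and the same pair, and the pair changes between them. The opponent can repeat the moves of this segment forever. This produces a thread of infinite cost, which is an order thread or a marked thread if the original one was.

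*Claim 1. If a tiling has finite height and distance greater than $w^{c+1}$, then Builder wins $\mathcal G_c$. If she wins $\mathcal G_c$, then some tiling has finite height and distance greater than c.*

For the first assertion, she follows the tiling with the cut functions from Lemma 11(2). By Lemma 10, no order thread has infinite cost. For the second, unfold a finite-memory winning strategy into a tiling with cut functions. By pumping, the costs of its order threads are bounded, so its height is finite by Lemma 10. Its distance exceeds c by Lemma 11(1).

*Claim 2. If Pathfinder wins $\mathcal G_c$, then he wins $\mathcal G_\infty$.*

He chooses children as in $\mathcal G_c$. Let $m_i(p)$ be the least cost of a cut thread $p_0,\dots,p_i=p$ along the current play, or ∞ if there is none. In round i, he marks a possible step from p to p′ exactly if

$$m_i(p)+[p\ne p']=m_{i+1}(p')\le c,$$

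where the bracket is 1 if p ≠ p′ and 0 otherwise. By induction on i, a marked thread reaching p after i steps has cost $m_i(p)\le c$. Likewise, every p with $m_i(p)\le c$ is reached by a marked thread. The first fact gives (W1). The second gives (W2), since he wins the underlying play of $\mathcal G_c$.

*Claim 3. If Pathfinder wins $\mathcal G_\infty$, then he wins $\mathcal G_{c_0}$ for some $c_0\le N\cdot2^{\mathrm{poly}(w)}$.*

The existence of each of the three kinds of threads in (W1) and (W2) is recognized by a nondeterministic Büchi automaton with O(w²) states that guesses the thread. The winning condition is therefore recognized by a deterministic parity automaton with $2^{\mathrm{poly}(w)}$ states and poly(w) priorities. By positional determinacy of the product game, Pathfinder wins with $M\le N\cdot2^{\mathrm{poly}(w)}$ memory states. By pumping and (W1), all marked threads have cost at most c₀ = Mw². By (W2), the same choices of children win $\mathcal G_{c_0}$.

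By the three claims and determinacy, the distances are bounded iff Pathfinder wins $\mathcal G_\infty$, and then they are at most $w^{c_0+1}$. The product game has size polynomial in $N\cdot2^{\mathrm{poly}(w)}$ and has poly(w) priorities. It can be solved within the stated time. ∎

**Theorem 13.** *Let Π be a guarded program whose arities are at most r ≥ 2, and let $w=|\Pi|(2r)^r$. In time $2^{\mathrm{poly}(w)}$ one can decide whether Π converges, and whether some structure has finite rank. If Π converges, its finite ranks are bounded by a computable number $k\le 2^{2^{\mathrm{poly}(w)}}$.*

*Proof.* Make Π simple and apply Lemmas 9 and 12. For the second question, we must decide whether a tiling of finite height exists. Erase all edges from the tiles, keeping the tiles distinct and keeping their expansions. All distances become infinite, and Lemma 12 answers the question. ∎

We can now state the main result.

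**Theorem 14.** *The existence of uniform interpolants is*

1. *3ExpTime-complete for narrow pairs in GF;*
2. *2ExpTime-complete for narrow pairs whose arities are bounded by a fixed r ≥ 2, and for GF²;*
3. *2ExpTime-complete for ALCI-TBoxes.*

*In each case, a uniform interpolant can be computed if one exists.*

*Proof.* For $\Pi_\varphi$, the parameter w in Theorem 13 is $2^{O(nr^r)}$. By Theorem 7, existence is decidable in time $2^{2^{O(nr^r)}}$. For ALCI, we use Theorem 8 and the exponential size of $\Pi_{\mathcal T}$. In both cases, the interpolant is $\Pi^k$ for the bound k from Theorem 13. The lower bounds are proved in Appendix A. ∎

Following [18], say that φ₁ *Σ-entails* φ₂ if every GF(Σ)-consequence of φ₂ follows from φ₁.

**Corollary 15.** *For GF-sentences φ₁, φ₂ with (φ₂,Σ) narrow, Σ-entailment is in 3ExpTime, and in 2ExpTime for bounded arity. In particular, conservative extensions are decidable in GF when the new predicates are at most binary.*

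*Proof.* Add to $\Pi_{\varphi_2}$ a new goal with body ¬φ₁ ∨ P₀, written in negation normal form. By Lemma 6, Σ-entailment holds iff no structure has finite rank for this program. Apply Theorem 13. ∎

## 6 Conclusion

The existence of uniform interpolants is decidable in GF², and it remains decidable in GF as long as hidden guards have at most two variables. This gives a complete classification by arity. If the predicates in Σ have arity at most v and the hidden predicates have arity at most h, then the problem is decidable iff v ≤ 1 or h ≤ 2. For v ≤ 1, interpolants always exist, since there are only finitely many GF(Σ)-sentences up to equivalence.

Two questions are left open. For GF² and ALCI, our bound on the quantifier depth of interpolants is triple exponential, whereas double exponential depth suffices in ALC [21]. We do not know whether the extra exponential is needed. We also do not know whether existence is decidable for narrow pairs when interpolants must preserve consequences with helper predicates of unbounded arity.

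## A Proofs for Section 5

We prove the lower bounds in Theorem 14. As in [12, 18], hidden predicates are used to exhibit a defect in an alleged computation.

We reduce from a tree formulation of corridor tiling games [9]. An instance consists of n ≥ 1 in unary, a finite set Γ of labels, a label γ₀, sets Last ⊆ Γ and Θ ⊆ Γ², and a list Δ(γ) of subsets of Γ for each label γ. An *m-solution* is a finite Γ-labelled tree such that:

- the root has label γ₀;
- the set of labels of the children of a γ-node belongs to Δ(γ);
- a node has its label in Last iff its depth is −1 modulo m;
- (γ,γ′) ∈ Θ whenever a γ′-node lies m levels below a γ-node.

The existence of a solution is 2ExpTime-hard for $m=2^n$ and 3ExpTime-hard for $m=2^{2^n}$. This follows from the usual encoding of halting alternating Turing machines with space m [7]. A branch lists successive configurations cell by cell, and a label stores a window of three cells and the current transition. The lists Δ enforce the initial configuration, the overlap of windows, and branching or acceptance between configurations. The relation Θ checks the next content of each cell.

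**Axioms.** We describe structures with *cells* and a successor relation N on cells. Each cell has one label and an *address* below m, and some cells are *start cells*. These data are over Σ and satisfy:

- **(V1)** Start cells have label γ₀ and address 0. A cell has its label in Last iff its address is m − 1.
- **(V2)** The labels of the successors of a γ-cell form a set in Δ(γ). Addresses increase by one modulo m along N.

Hidden predicates place marks Z and $M_\gamma$ on cells, and give each cell a *stored number* below m. They satisfy:

- **(H1)** A Z-cell with label γ has a Z-successor, or it stores its own address and has an $M_\gamma$-successor.
- **(H2)** An $M_\gamma$-cell that stores its own address has a label γ′ with (γ,γ′) ∉ Θ. Every other $M_\gamma$-cell has an $M_\gamma$-successor.
- **(H3)** Marked cells joined by N store the same number.

A *defect* is an N-path of length m whose first and last labels form a pair outside Θ. Paths may repeat cells. A path is *bad* if it is infinite or ends with a defect. Three facts hold in every model of (V1) and (V2).

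**(a)** If (H1)–(H3) hold, then every Z-cell starts a bad path. Indeed, follow the marks. Once the Z-part of the path stops, the stored address recurs after exactly m steps, and (H2) yields a defect.

**(b)** If there is no solution, then every start cell starts a bad path. Otherwise, unfold the structure from a start cell with no bad path, keeping one successor for each label that occurs. The resulting tree is finite by König's lemma and is a solution.

**(c)** Given a bad path, we can satisfy (H1)–(H3) by marking only cells on this path, with Z on its first cell. An infinite path is marked with Z throughout. For a finite one, put Z on all cells up to and including the first cell of the defect. If that cell has label γ, put $M_\gamma$ on the next m cells. All cells store the same number, which in the finite case is the address of the first cell of the defect.

**Guarded sentences.** Let φ₁ state (V1), (V2) and the existence of a start cell. Let φ₂ state (H1)–(H3) and the existence of a Z-cell.

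If there is no solution, then (b) and (c) give the premise of Lemma 3(1). If there is a solution of height h, let ψ say that there is no defect and no N-path of length h+1. The solution yields a model of φ₁ ∧ ψ, and (a) gives the premise of Lemma 3(2). Since deterministic time classes are closed under complement, it remains to express φ₁ and φ₂ in polynomial size.

For $m=2^n$, cells are elements, and numbers are represented by n unary predicates. All axioms are then directly expressible in GF². This proves hardness in Theorem 14(2).

For $m=2^{2^n}$, we use Grädel's counters [13]. A cell is a pair (u,v) of distinct elements in a binary relation, and N is 4-ary. Tuples $\bar z\in\{u,v\}^n$ index the $2^n$ bits of a number. The atoms $\mathrm{Adr}(u,v,\bar z)$ give the address, and the hidden atoms $\mathrm{Sto}(u,v,\bar z)$ give the stored number.

To quantify over indices, add to Σ a predicate G of arity 2n+4. Require G(u,v,u,v,u,…,u) for each cell and G(u,v,u′,v′,u,…,u) for each N-edge. Require also that G is closed under replacing any of its last 2n arguments by any of its first four. These are guarded conditions of polynomial size, and we add them to φ₁. The predicate G can now guard quantification over any two indices belonging to one cell or to two adjacent cells.

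Quantifier-free equality formulas of polynomial size express that a tuple is an index, that two indices denote the same bit, and that they denote consecutive bits. For incrementation, add to Σ a carry predicate. It holds at index 0, and it holds at index i+1 iff both it and Adr hold at index i. Along N, precisely the address bits with a carry are flipped. All other conditions on numbers are bitwise comparisons. No hidden predicate is needed as a guard in φ₂, so the pair produced by Lemma 3 is narrow. This proves hardness in Theorem 14(1).

**ALCI.** For $m=2^n$, the axioms (V1), (V2) and (H1)–(H3) can be written as concept inclusions of polynomial size. Add a concept name A and role names Q, S to Σ, and let B be hidden. Let 𝒯₁ consist of the visible axioms and $A\sqsubseteq\neg\mathrm{Cell}\sqcap\exists Q.\mathrm{Start}$. Obtain 𝒯 from 𝒯₁ by adding (H1)–(H3), inclusions saying that only cells are marked, and

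$$A\sqsubseteq\exists Q.Z\sqcup B,\qquad B\sqsubseteq\exists S.B.$$

Suppose that there is no solution, and let 𝔄 be a Σ-model of 𝒯₁. For each start cell, add a fresh unfolded copy of a bad path from it, marked as in (c). Each new element inherits the Σ-concept names of its original, as well as all its edges to and from elements of 𝔄. Consecutive new elements are joined by N. Elements of 𝔄 remain unmarked, and B is empty.

The projection onto 𝔄 is a Σ-bisimulation that respects inverse roles, so 𝒯₁ still holds. The other axioms of 𝒯 hold by construction. Hence 𝔄 satisfies all Σ-consequences of 𝒯, and 𝒯₁ is a uniform interpolant.

Now suppose that there is a solution of height h. Let the Σ-concept C say of an element that it starts no N-path of length h+1, and that no shorter path from it ends with a defect. By (a),

$$\mathcal T\models A\sqcap\forall Q.C\sqsubseteq(\exists S)^j\top\qquad\text{for all }j.$$

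Let $\mathfrak A_j$ consist of the solution, an A-element with a Q-edge to its root, and an S-path of length j from that element through fresh non-cells. Then $\mathfrak A_j$ violates the displayed inclusion for j+1. Both $\mathfrak A_\infty$ and a bare finite S-path expand to models of 𝒯.

For j = 2k+2, every neighbourhood of radius k in $\mathfrak A_j$ occurs in one of these models. So $\mathfrak A_j$ satisfies all Σ-consequences of 𝒯 of role depth at most k. As k is arbitrary, 𝒯 has no uniform interpolant. This proves hardness in Theorem 14(3). ∎
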